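\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\title{\Large\bf Superexponential Degeneracy of Affine Constraints in Linear-quadratic Stochastic Stackelberg Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{5.6in}
\noindent{\bf Abstract.} Gou, Huang, Long and Kang solved linear-quadratic stochastic Stackelberg games with affine constraints under a Slater condition, and asked for a study of the positive definiteness of the matrix $S_0$ of their dual problem. We show how close to singular this matrix can be. Consider constant coefficients, positive definite control weights, and constraints on the expected terminal state. Then either $S_0$ is singular on all short horizons, or its least eigenvalue is of order $T^N$ as the horizon $T$ tends to zero. The largest possible $N$ in state dimension $n$ is $2^{n^{2+o(1)}}$, whereas $N\le 4^{n+1}$ without noise and $N\le 2n-1$ without a follower. The games giving the lower bound have one Brownian motion, one constraint, positive semidefinite weights and entries in $\{0,\pm1\}$. They satisfy all the hypotheses of Gou et al., yet on a fixed horizon their value and multiplier are at least $2^{2^{cn^2/\log^2n}}$. When the follower's terminal weight may be indefinite, we also prove that, for rational coefficients written in binary, it is NP-hard to verify the Slater condition, and NP-hard to decide whether $S_0>0$ at $T=2\pi$.

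\medskip
\noindent{\bf Keywords:} Stackelberg differential game; Affine constraints; Slater condition; Riccati equation; Multiplicity estimate.
\end{minipage}
\end{center}

\section{Introduction}

We write $I$ for an identity matrix, $e_i$ for a coordinate vector, $\oplus$ for a block diagonal sum, and $\lambda_{\min}$ for the least eigenvalue. Matrices carry the operator norm. For a function $f$ analytic at $0$, $\ord f$ is its order of vanishing there, with $\ord 0=\infty$. The relation $f\asymp g$ means that $f/g$ stays between two positive constants.

Let $B(\cdot)$ be a one-dimensional Brownian motion with augmented filtration $\mathcal F$. Let $\mathcal U_T$ be the Hilbert space of square integrable, $\mathcal F$-progressively measurable, $\R^m$-valued processes on $[0,T]$. We consider the state equation
\begin{equation}\label{state}
\begin{cases}
dX=[AX+B_1u_1+B_2u_2]\,dt+CX\,dB(t),\quad t\in[0,T],\\
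X(0)=\xi\in\R^n,
\end{cases}
\end{equation}
with constant coefficients. The leader (she) announces $u_2\in\mathcal U_T$, and the follower (he) answers with the $u_1\in\mathcal U_T$ that minimizes his quadratic cost. Anticipating this, she minimizes her own quadratic cost subject to finitely many affine constraints on the outcome.

The unconstrained game was treated by Yong \cite{Yong}. Affine constraints were studied for backward games by Feng, Hu and Huang \cite{FHH}, for difference games by Ghosh and Reddy \cite{GR}, and for a single controller by Gou, Huang, Long and Kang \cite{Gou0}. Our starting point is the paper \cite{Gou} of the latter authors. Under two convexity conditions, a Riccati condition and a Slater condition, they reduce the leader's problem to the maximization of a quadratic function of the multiplier $\lambda$, with quadratic part $-\langle S_0\lambda,\lambda\rangle$. They introduce adjoint equations to make the Slater condition easier to check. They show that the multiplier is unique if $S_0>0$, and they close by proposing the positive definiteness of $S_0$ for further study.

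For a single controller with constraints on $\E X(T)$, this question has a classical answer. The matrix $S_0$ is comparable to an output controllability Gramian, so its positivity is decided by a Kalman rank test that does not involve $T$. Moreover, the energy of fast controls grows at most like $T^{-(2n-1)}$; see Seidman \cite{Seidman} and Seidman and Yong \cite{SY}. Steering a system through the responses of rational players has been studied by Zhang and Guo \cite{ZG}. One may hope that \cite{Gou} can be completed by a similar test and a similar estimate. The following example gives a first warning.

\begin{example}\label{ex:intro}
Let $dx_1=u_2\,dt$, $dx_2=u_1\,dt$ and $\xi=0$. The follower minimizes $\E[\int_0^Tu_1^2\,dt+(x_1(T)-x_2(T))^2]$. The leader minimizes $\E\int_0^Tu_2^2\,dt$ subject to $\E[x_1(T)-2x_2(T)]\le-1$. The response is $u_1(t)=\E[x_1(T)-x_2(T)\mid\mathcal F_t]$, so $\E x_2(T)=\frac{T}{1+T}\E x_1(T)$. The constraint becomes
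$$\frac{1-T}{1+T}\,\E\int_0^Tu_2\,dt\le-1,$$
and $S_0=T(1-T)^2/(1+T)^2$. Thus the Slater condition and the condition $S_0>0$ both fail at $T=1$, and nowhere else.
\end{example}

The purpose of this paper is to measure how far the game is from the single-controller case. For constraints on the expected terminal state and positive definite control weights, we obtain three results.
\begin{itemize}
\item Unless $S_0$ is singular on all short horizons, $\lambda_{\min}(S_0)\asymp T^N$ as $T\downarrow0$, with $N\le2^{O(n^2\log n)}$. If $C=0$, then $N\le4^{n+1}$ (Theorem \ref{upper}).
\item There are games with $N\ge2^{cn^2/\log^2n}$ that satisfy all the hypotheses of \cite{Gou} on every horizon (Theorems \ref{lower} and \ref{main}). Hence the worst exponent is $2^{n^{2+o(1)}}$, and it requires both the follower and the noise.
\item If the follower's terminal weight may be indefinite, as in \cite{Gou}, then verifying the Slater condition is NP-hard for binary rational data. So is deciding whether $S_0>0$ at $T=2\pi$ (Theorem \ref{hard}).
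\end{itemize}
We know of no earlier bounds on this exponent for Stackelberg games.

The general upper bound applies a multiplicity estimate of Binyamini \cite{Bin1,Bin2}, which sharpens one of Gabrielov \cite{Gab}. The lower bound starts from the standard example $x_0'=1$, $x_{i+1}'=x_i^2$, in which the order of vanishing doubles at each step. The new part is to fit almost $n^2$ successive squarings into one $n\times n$ Riccati equation with a single noise matrix. This was suggested by Pierre's work on the rational index of context-free languages \cite{Pierre}. The way we isolate entrywise products inside a matrix product is adapted from Strassen \cite{Strassen}. The hardness proof uses the known encoding of {\sc Partition} by an integral of a product of cosines, due to Plaisted (see \cite{GJ}).

Section 2 states the problem. Section 3 contains the constructions in the follower's Riccati equation, and Section 4 derives their consequences for the leader. Two explicit examples are given in Section 5, and Section 6 concludes.

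\section{Preliminaries}

The costs of the follower $(i=1)$ and the leader $(i=2)$ are
$$J_i=\E\Big[\int_0^T\big(\langle D_iX,X\rangle+\langle E_iu_i,u_i\rangle\big)dt+\langle G_iX(T),X(T)\rangle\Big].$$
All weights are constant and symmetric, and $E_1,E_2>0$. Put $S_i=B_iE_i^{-1}B_i^\top$ for $i=1,2$. Let $X^*$ be the state under the follower's best response to $u_2$.

\begin{defn}
Given $\delta\in\R^{n\times l}$ and $a\in\R^l$, put $\rho(u_2)=\E[\delta^\top X^*(T)]$. The leader's $i$-th constraint is either $\rho_i(u_2)\le a_i$ or $\rho_i(u_2)=a_i$. A \emph{game} consists of all the above data except $T$. It is \emph{normalized} if $\xi=0$, $E_1=E_2=I$ and $D_2=G_2=0$.
\end{defn}

We write the follower's Riccati equation in the remaining time $\tau=T-t$:
\begin{equation}\label{ric}
\phi'=D_1+A^\top\phi+\phi A+C^\top\phi C-\phi S_1\phi,\qquad\phi(0)=G_1.
\end{equation}
Its solution is real analytic on a maximal interval $[0,T_*)$, and we always take $T<T_*$. Put $\widehat A=A-S_1\phi$. In an equation in the time $t$, functions of $\tau$ are evaluated at $T-t$. A prime denotes $d/d\tau$ and a dot denotes $d/dt$.

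The hypotheses of \cite{Gou} are as follows.

\smallskip
\noindent{\bf(H1)} For some $\epsilon>0$, $J_1\ge\epsilon\|u_1\|^2$ whenever $\xi=0$ and $u_2=0$.

\noindent{\bf(H2)} For some $\epsilon>0$, $J_2\ge\epsilon\|u_2\|^2$ whenever $\xi=0$ and the follower responds optimally.

\noindent{\bf(H3)} The leader's stochastic Riccati equation has a unique bounded solution. This is the backward stochastic form of \eqref{ric} with $A,S_1,C,D_1,G_1$ replaced by\footnote{The block $-\phi S_2\phi$ is printed with a plus sign in \cite{Gou}. The optimality system there gives the minus sign. Our verification of (H3) works for either sign.}
$$\begin{bmatrix}\widehat A&S_2\phi\\0&\widehat A\end{bmatrix},\quad
\begin{bmatrix}S_2&-S_1\\-S_1&0\end{bmatrix},\quad C\oplus C,\quad D_2\oplus(-\phi S_2\phi),\quad G_2\oplus0.$$

\noindent{\bf(H4)} (Slater) Some $u_2$ satisfies all the constraints, and satisfies the inequalities strictly.

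\begin{remark}\label{rem:H}
Condition (H1) holds for every $T<T_*$. Indeed, let $\xi=0$, $u_2=0$ and $v=u_1+E_1^{-1}B_1^\top\phi X$. Completing the square gives $J_1=\langle E_1v,v\rangle$. Also $dX=(\widehat AX+B_1v)dt+CX\,dB$, so $\|u_1\|\le K\|v\|$ for some $K$.

In a normalized game, (H2) holds because $J_2=\|u_2\|^2$. Condition (H3) holds too. On deterministic matrices of the form $0\oplus\Xi$ the quadratic term vanishes, and the equation reduces to a linear ordinary differential equation for $\Xi$. Bounded solutions are unique, since the generator is Lipschitz as long as the first unknown stays bounded.
\end{remark}

By \cite[Theorem 3.2]{Gou}, the best response is $u_1=-E_1^{-1}B_1^\top(\phi X^*+\psi)$, where
\begin{equation}\label{resp}
\begin{cases}
dX^*=[\widehat AX^*-S_1\psi+B_2u_2]\,dt+CX^*dB(t),&X^*(0)=\xi,\\
d\psi=-[\widehat A^\top\psi+C^\top\widetilde\psi+\phi B_2u_2]\,dt+\widetilde\psi\,dB(t),&\psi(T)=0.
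\end{cases}
\end{equation}
Under (H2), the dual function $\lambda\mapsto\inf_{u_2\in\mathcal U_T}\{J_2+2\langle\rho(u_2)-a,\lambda\rangle\}$ is a polynomial of degree at most two. As in \cite[Proposition 4.2]{Gou}, we denote its quadratic part by $-\langle S_0\lambda,\lambda\rangle$. We call $S_0=S_0(T)$ the \emph{dual matrix}.

\begin{prob}\label{prob}
Say that a game has \emph{exponent} $N$ if $\lambda_{\min}(S_0(T))\asymp T^N$ as $T\downarrow0$. Find the largest exponent $N(n)$ among games with state dimension $n$, where $m$ and $l$ are arbitrary.
\end{prob}

We shall use the following theorem of \cite{Bin1}, in the form stated in \cite[Theorem 2]{Bin2}.

\begin{lem}\label{mult}
Consider a polynomial vector field of degree at most $r$ on $\mathbb C^k$, and its trajectory through a point where the field does not vanish. If a polynomial of degree at most $d$ does not vanish identically on this trajectory, then its order of vanishing along the trajectory at that point is at most $2^{k+1}(d+(k-1)r)^k$.
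\end{lem}

\section{The Riccati Equation for the Follower}

In this section we construct a solution of \eqref{ric} with a nonzero entry of very high order. We then show how to prescribe a block of the solution, which is needed for the hardness result.

\begin{defn}
A \emph{ring} is a finite cyclic sequence of \emph{layers}. Layer $j$ has a size $n_j$ and four matrices: $\mathsf A_j\in\R^{n_j\times n_j}$, $\mathsf C_j\in\R^{n_{j-1}\times n_j}$, a positive semidefinite $\mathsf D_j\in\R^{n_j\times n_j}$, and a diagonal $\mathsf S_j\in\{0,1\}^{n_j\times n_j}$. Matrices that are not specified are zero. The ring defines $m=n=\sum n_j$ and
$$A=\bigoplus\mathsf A_j,\qquad B_1=\bigoplus\mathsf S_j,\qquad D_1=\bigoplus\mathsf D_j,\qquad E_1=I,\qquad G_1=0.$$
The matrix $C$ has $\mathsf C_j$ in block row $j-1$ and block column $j$, and zeros elsewhere.
\end{defn}

Since $D_1\ge0$ and $G_1=0$, a ring has $T_*=\infty$ and $\phi\ge0$ \cite[Chapter 6, Theorem 7.2]{YZ}. The right side of \eqref{ric} preserves block diagonal matrices. Hence $\phi=\bigoplus\Phi_j$, where
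\begin{equation}\label{layer}
\Phi_j'=\mathsf D_j+\mathsf A_j^\top\Phi_j+\Phi_j\mathsf A_j+\mathsf C_j^\top\Phi_{j-1}\mathsf C_j-\Phi_j\mathsf S_j\Phi_j,\qquad\Phi_j(0)=0.
\end{equation}
We call $\Phi_{j-1}$ the input and $\Phi_j$ the output of layer $j$. Put $\I f(\tau)=\int_0^\tau f$. A \emph{delay} is an operator $c\I^r$ with $c>0$ and $r\ge1$. It raises the order by exactly $r$.

If a single matrix $\mathsf C_j$ makes two copies of its input, it also creates cross terms between them. The next lemma cancels these cross terms exactly by means of the drift.

\begin{lem}\label{switch}
For $K_0,K_1\in\R^{r\times r'}$ there are three consecutive layers, of sizes $2r,2r,r'$, that turn any symmetric input $W$ of size $r$ into
$$\I^3[K_0^\top WK_0]+2\I^5[K_1^\top WK_1].$$
The output of the second layer is $\I^2W\oplus2\I^4W$.
\end{lem}

\begin{proof}
Take
$$\mathsf A_1=\mathsf A_2=\begin{bmatrix}0&I\\0&0\end{bmatrix},\quad
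\mathsf C_1=\begin{bmatrix}I&0\end{bmatrix},\quad
\mathsf C_2=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\quad
\mathsf C_3=\begin{bmatrix}K_0\\K_1\end{bmatrix}.$$
By \eqref{layer}, the blocks of the first output are $\Phi_1^{11}=\I W$, $\Phi_1^{12}=\I^2W$ and $\Phi_1^{22}=2\I^3W$. For the second layer,
$$(\Phi_2^{11})'=\I W,\qquad(\Phi_2^{12})'=\Phi_2^{11}-\I^2W,\qquad(\Phi_2^{22})'=\Phi_2^{12}+\Phi_2^{21}+2\I^3W.$$
Thus $\Phi_2^{11}=\I^2W$, $\Phi_2^{12}=0$ and $\Phi_2^{22}=2\I^4W$. Finally, $\Phi_3=\I[\mathsf C_3^\top\Phi_2\mathsf C_3]$.
\end{proof}

We call these three layers the \emph{switch} $(K_0,K_1)$.

Fix an odd prime $q$, and put
$$h=(q-1)/2,\qquad M=qh,\qquad b=\lceil\log_2q\rceil.$$
Split each matrix $W$ of size $2q$ or $3q$ into $q\times q$ blocks $W^{ij}$, with rows and columns indexed by $\mathbb Z_q$. Given $\Lambda\subset\mathbb Z_q$ with coordinate projection $P_\Lambda$, and $R_0,R_1\in\R^{q\times q}$, the \emph{row switch} $(\Lambda,R_0,R_1)$ is the switch with
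$$K_0=(I-P_\Lambda)\oplus R_0\oplus R_0,\qquad K_1=P_\Lambda\oplus R_1\oplus R_1.$$
For size $2q$, the last summands and all statements about a third block are omitted. By Lemma \ref{switch}, a row switch acts as follows.
\begin{itemize}
\item[(a)] The entry $W^{11}_{k,k'}$ becomes zero if exactly one of $k,k'$ lies in $\Lambda$. Otherwise it is delayed.
\item[(b)] Row $k$ of $W^{12}$, and of $W^{13}$, is delayed and multiplied on the right by $R_1$ if $k\in\Lambda$, and by $R_0$ if $k\notin\Lambda$.
\item[(c)] If $W^{23}=0$, then this block remains zero.
\end{itemize}

\begin{lem}\label{shear}
For each sign $\pm$ there is a sequence of $b$ row switches, called the $\pm$\emph{shear}, whose output $U$ is related to its input $W$ as follows. The block $U^{11}$ is diagonal. For $j=2,3$ and $k,c\in\mathbb Z_q$, the entry $U^{1j}_{k,c\pm k}$ is a delay of $W^{1j}_{k,c}$. If $W^{23}=0$, then $U^{23}=0$.
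\end{lem}

\begin{proof}
For $i=0,\dots,b-1$, let $\Lambda$ consist of those $k\in\{0,\dots,q-1\}$ whose $i$-th binary digit is $1$. Let $R_0=I$, and let $R_1$ move each column $c$ to column $c\pm2^i$. By (b), row $k$ is shifted by $\pm k$ in total. Distinct indices differ in some digit, so (a) removes every off-diagonal entry of $W^{11}$. The last claim follows from (c).
\end{proof}

We now define a ring $\mathcal R_q$ in six steps. Its last layer has size $2q$. Denote the output of that layer by $W$, so that $W$ is the input of Step 1, and put $x_{k,d}=W^{12}_{k,d}$.

\begin{enumerate}
\item \emph{Read out.} Let $\Theta\in\R^{2q\times2}$ have as columns the coordinate vectors of index $h$ in the first block and in the second block. Use the switch
$$K_0=[\,I_{2q}\ \ 0_{2q\times2}\,],\qquad K_1=[\,0_{2q\times2q}\ \ \Theta\,],$$
and give its third layer $\mathsf S=\diag(0,\dots,0,1)$. Call the last two coordinates of this layer $\alpha$ and $\beta$. Then add a layer with $\mathsf C=[\,I_{2q}\ \ 0_{2q\times2}\,]^\top$.
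\item \emph{Duplicate.} Let $R$ move each column $d$ to column $-d$. Use the switch
$$K_0=\begin{bmatrix}I&0&0\\0&R&0\end{bmatrix},\qquad K_1=\begin{bmatrix}I&0&0\\0&0&I\end{bmatrix}.$$
\item Apply the $+$shear, in size $3q$.
\item \emph{Multiply.} Add a layer with $\mathsf C=I_{3q}$ and $\mathsf S=I_q\oplus0\oplus0$. Then add a layer with $\mathsf C=[\,0_{2q\times q}\ \ I_{2q}\,]^\top$.
\item Apply the $-$shear, in size $2q$.
\item \emph{Advance.} Use the row switch $(\{0\},R_0,R_1)$. Here $R_0$ moves column $2d$ to column $d$ for $1\le d\le h$, and $R_1$ moves column $2d$ to column $d+1$ for $1\le d<h$. Both discard all other columns. Give the third layer $\mathsf D=ww^\top$, where $w$ has a $1$ at index $0$ of the first block, a $1$ at index $1$ of the second block, and zeros elsewhere.
\end{enumerate}
The steps use $12q+2$, $11q$, $15qb$, $5q$, $10qb$ and $10q$ coordinates, respectively. The state dimension is therefore
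\begin{equation}\label{dim}
n_q=25q\lceil\log_2q\rceil+38q+2.
\end{equation}

\begin{thm}\label{order}
In the ring $\mathcal R_q$, one has $2^{M-1}\le\ord x_{h,h}<\infty$.
\end{thm}

\begin{proof}
We follow $W$ once around the ring. The third layer of Step 1 has the block diagonal source term $\I^2W\oplus2\I^4[\Theta^\top W\Theta]$. Its output is therefore
\begin{equation}\label{out}
\I^3W\oplus\begin{bmatrix}*&\eta\\\eta&\theta\end{bmatrix},\qquad\text{where}\quad\eta'+\theta\eta=2\I^4x_{h,h}.
\end{equation}
The output of Step 1 is $\I^4W$. After Step 2, the $(2,3)$ block is zero. Delays of $x_{k,d}$ stand at position $(k,-d)$ of the $(1,2)$ block and at position $(k,d)$ of the $(1,3)$ block. By Lemma \ref{shear}, the output $U$ of Step 3 has $U^{11}$ diagonal and $U^{23}=0$, and both $U^{12}_{k,k-d}$ and $U^{13}_{k,k+d}$ are delays of $x_{k,d}$.

The output $V$ of the first layer of Step 4 satisfies
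$$(V^{11})'=U^{11}-(V^{11})^2,\qquad(V^{1j})'=U^{1j}-V^{11}V^{1j}\quad(j=2,3),\qquad(V^{23})'=-(V^{12})^\top V^{13}.$$
So $V^{11}$ is diagonal. Put $y_{k,d}=V^{12}_{k,k-d}$ and $z_{k,d}=V^{13}_{k,k+d}$. Each solves a scalar linear equation with zero initial value whose source is a delay of $x_{k,d}$. Hence each has order $\ord x_{k,d}$ plus a positive integer.

By Step 6, $x_{k,d}=0$ unless $1\le d\le h$, and the same then holds for $y_{k,d}$ and $z_{k,d}$. Let $1\le d\le h$. The nonzero terms of $-(V^{23}_{k-d,k+d})'$ have the form $y_{k',d_1}z_{k',d_2}$, with $1\le d_1,d_2\le h$ and
$$k'-d_1\equiv k-d,\qquad k'+d_2\equiv k+d\pmod q.$$
The integers $d_1+d_2$ and $2d$ are congruent and both lie in $[2,q-1]$, so they are equal. Therefore
\begin{equation}\label{prod}
V^{23}_{k-d,k+d}=-\I\Big[y_{k,d}z_{k,d}+\sum_{j\ne0}y_{k+j,d+j}\,z_{k+j,d-j}\Big],
\end{equation}
where $j$ runs over the nonzero integers for which $d+j$ and $d-j$ both lie in $[1,h]$.

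The second layer of Step 4 has $\I V^{23}$ as its $(1,2)$ block. Step 5 moves position $(k-d,k+d)$ of this block to $(k-d,2d)$. Step 6 then moves it to
$$(k,d)^+=\begin{cases}(k-d,d),&k\ne d,\\(0,d+1),&k=d<h,\end{cases}$$
and discards it if $k=d=h$. So $x_{(k,d)^+}$ is a delay of \eqref{prod}. Nothing is moved to $(0,1)$, and the term $\mathsf D$ gives $x_{0,1}=\tau$.

Since $q$ is prime, the orbit of $(0,1)$ under $(k,d)\mapsto(k,d)^+$ visits all $q$ positions with $d=1$, then all those with $d=2$, and so on. It ends at $(h,h)$. List the entries in this order as $x_0,\dots,x_{M-1}$, and put
$$\nu_i=\ord x_i,\qquad\mu_i=\min_{j\ge i}\nu_j.$$
Each term of the sum in \eqref{prod} has a factor whose second index exceeds $d$, and hence a factor that comes from a later entry. Thus, for $0\le i\le M-2$,
\begin{equation}\label{rec}
x_{i+1}=g_i+r_i,\qquad\ord g_i=2\nu_i+c_i,\qquad\ord r_i\ge\mu_{i+1}+1,
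\end{equation}
with positive integers $c_i$.

For $i+1\le j\le M-2$, \eqref{rec} gives $\nu_{j+1}\ge\min\{2\nu_j+1,\mu_{j+1}+1\}\ge\mu_{i+1}+1$. It follows that $\mu_{i+1}=\nu_{i+1}$, whether this number is finite or not. Hence $\ord r_i\ge\nu_{i+1}+1$, and $g_i=x_{i+1}-r_i$ has order exactly $\nu_{i+1}$. We conclude that $\nu_{i+1}=2\nu_i+c_i$. As $\nu_0=1$, every $\nu_i$ is finite and at least $2^i$.
\end{proof}

The second construction is simpler. By a \emph{trigonometric polynomial} we mean a finite sum of terms $b\cos\omega\tau+c\sin\omega\tau$ with rational $b,c$ and integer $\omega\ge0$. It is given by the list of its terms, in binary.

\begin{lem}\label{prescribe}
Let $A_0\in\mathbb Q^{r\times r}$ and $B_0\in\mathbb Q^{r\times m}$. Let $P(\tau)$, $\tau\ge0$, be symmetric, with $P(0)$ rational. Suppose that the entries of
$$Q=P'-A_0^\top P-PA_0+PB_0B_0^\top P$$
are trigonometric polynomials. From $A_0,B_0,P(0),Q$ one can construct, in polynomial time, rational coefficients with $E_1=I$ and $T_*=\infty$ such that
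$$A=A_0\oplus *,\qquad B_1=\begin{bmatrix}B_0\\0\end{bmatrix},\qquad\phi=P\oplus *,$$
and the first $r$ rows of $C$ vanish.
\end{lem}

\begin{proof}
Write $Q=\sum_i(b_i\cos\omega_i\tau+c_i\sin\omega_i\tau)w_iw_i^\top$, where each $w_i$ is a coordinate vector or a sum of two. Let $X_0$ denote the first $r$ coordinates of the state. For each $i$, add a state $\zeta_i\in\R^2$ with
$$d\zeta_i=\Omega_i\zeta_i\,dt+\langle w_i,X_0\rangle e_1\,dB(t),\qquad
\Omega_i=\frac{\omega_i}2\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad\text{and put}\quad
H_i=\begin{bmatrix}b_i&c_i\\c_i&-b_i\end{bmatrix}.$$
Take $D_1=0$ and $G_1=P(0)\oplus\bigoplus H_i$. The $(1,1)$ entry of $e^{\Omega_i^\top\tau}H_ie^{\Omega_i\tau}$ is $b_i\cos\omega_i\tau+c_i\sin\omega_i\tau$. Hence $\phi=P\oplus\bigoplus e^{\Omega_i^\top\tau}H_ie^{\Omega_i\tau}$ satisfies $C^\top\phi C=Q\oplus0$, and so it solves \eqref{ric} for all $\tau\ge0$.
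\end{proof}

\section{The Dual Matrix for the Leader}

We first express $S_0$ as a Gram matrix. This step is elementary. It uses the adjoint system of \cite[Section 4]{Gou}, with different sign conventions, and a corresponding formula for one controller is in \cite{Gou0}. Define $n\times l$ matrices $p(\tau)$ and $Y(t)$ by
\begin{equation}\label{adj}
p'=\widehat A^\top p,\quad p(0)=\delta;\qquad dY=[\widehat AY-S_1p]\,dt+CY\,dB(t),\quad Y(0)=0.
\end{equation}
Put
$$\widetilde\rho=B_2^\top(p+\phi Y),\qquad\Gamma(T)=\E\int_0^T\widetilde\rho^{\,\top}\widetilde\rho\,dt,$$
and let $\widetilde\rho_1,\dots,\widetilde\rho_l\in\mathcal U_T$ be the columns of $\widetilde\rho$.

\begin{prop}\label{gram}
We have $\rho(u_2)=p(T)^\top\xi+\E\int_0^T\widetilde\rho^{\,\top}u_2\,dt$. Under {\rm(H2)}, $S_0(T)>0$ if and only if $\Gamma(T)>0$. For all small $T$, {\rm(H2)} holds and $c\Gamma\le S_0\le c^{-1}\Gamma$, with $c>0$ independent of $T$. In a normalized game, $S_0=\Gamma$.
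\end{prop}

\begin{proof}
By \eqref{resp}, \eqref{adj} and the It\^o formula for $p^\top X^*$ and $Y^\top\psi$,
$$\rho(u_2)=p(T)^\top\xi+\E\int_0^Tp^\top(B_2u_2-S_1\psi)\,dt,\qquad0=\E\int_0^T(p^\top S_1\psi+Y^\top\phi B_2u_2)\,dt.$$
Adding these identities gives the first claim.

Write $J_2=\langle\mathcal Mu_2,u_2\rangle+2\langle v,u_2\rangle+\mathrm{const}$, with $\mathcal M$ bounded and self-adjoint on $\mathcal U_T$. Under (H2), $\mathcal M\ge\epsilon I$, and minimizing the Lagrangian gives $(S_0)_{ij}=\langle\mathcal M^{-1}\widetilde\rho_i,\widetilde\rho_j\rangle$. Hence $\|\mathcal M\|^{-1}\Gamma\le S_0\le\|\mathcal M^{-1}\|\Gamma$. For $\xi=0$ and small $T$, the usual estimates for the two linear equations in \eqref{resp} give $\sup_t\E|X^*(t)|^2\le KT\|u_2\|^2$. So $\|\mathcal M-E_2\|=O(T)$. In a normalized game, $\mathcal M=I$.
\end{proof}

\begin{remark}\label{value}
Consider a normalized game with the single constraint $\rho(u_2)\le-1$. Then (H4) is equivalent to $S_0>0$. In that case the dual function is $2\lambda-S_0\lambda^2$, and the leader's optimal strategy is $-\widetilde\rho/S_0$. The multiplier and the leader's optimal cost both equal $1/S_0$.
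\end{remark}

\begin{thm}\label{upper}
For each game, either $\Gamma(T)$ is singular for all $T<T_*$, or the game has an integer exponent $N$. In the second case:
\begin{itemize}
\item[(i)] $N\le2(22n^2)^{5n^2+1}$;
\item[(ii)] $N\le2n-1$ if $B_1=0$;
\item[(iii)] $N\le4^{n+1}$ if $C=0$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Put $\Sigma=B_2B_2^\top$. Let $\Pi,\chi,\gamma$ have zero initial values and solve
\begin{equation}\label{lyap}
\begin{cases}
\Pi'=\widehat A^\top\Pi+\Pi\widehat A+C^\top\Pi C+\phi\Sigma\phi,\\
\chi'=\widehat A^\top\chi-\Pi S_1p+\phi\Sigma p,\\
\gamma'=p^\top\Sigma p-p^\top S_1\chi-\chi^\top S_1p.
\end{cases}
\end{equation}
By the It\^o formula, the process $Y^\top\Pi Y+Y^\top\chi+\chi^\top Y+\gamma$ has drift $-\widetilde\rho^{\,\top}\widetilde\rho$. It equals $\gamma(T)$ at $t=0$ and vanishes at $t=T$. Hence $\Gamma=\gamma$, which is analytic on $[0,T_*)$.

Suppose that $\det\Gamma\not\equiv0$. Since $\widetilde\rho$ is linear in $\delta$, the columns of $\delta$ are independent, so $l\le n$. For small $T>0$, $\lambda_{\min}(\Gamma)$ is within a factor $l$ of
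$$1/\operatorname{tr}\Gamma^{-1}=\det\Gamma/\operatorname{tr}\operatorname{adj}\Gamma.$$
By Proposition \ref{gram}, the game therefore has an integer exponent $N\le\ord\det\Gamma$.

The tuple $(\tau,\phi,p,\Pi,\chi,\gamma)$ is a trajectory of a vector field of degree at most $2$ in at most $5n^2+1$ variables. This field does not vanish, since $\tau'=1$. The polynomial $\det\gamma$ has degree at most $n$. Lemma \ref{mult} gives $N\le2^{5n^2+2}(n+10n^2)^{5n^2+1}$, which implies (i).

(ii) This is the classical estimate of \cite{Seidman}. We recall the argument because it is used again in (iii). Given $H\in\R^{k\times k}$ and a matrix $L$ with $k$ columns, let $\mathcal O$ be the stack of $L,LH,\dots,LH^{k-1}$. By the Cayley--Hamilton theorem, $e^{Ht}=\sum_{j<k}c_j(t)H^j$ with $c_j(t)=t^j/j!+O(t^k)$. As $T\downarrow0$, the functions $T^{-j}c_j(Ts)$ converge uniformly on $[0,1]$ to the independent functions $s^j/j!$. So, for all small $T$ and all $w$,
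\begin{equation}\label{obs}
\int_0^T|Le^{Ht}w|^2dt\ge cT^{2k-1}|\mathcal Ow|^2.
\end{equation}
Moreover, the left side vanishes when $\mathcal Ow=0$.

If $B_1=0$, then $Y=0$ and $\widetilde\rho=B_2^\top e^{A^\top(T-t)}\delta$. Take $H=A^\top$ and $L=B_2^\top$. Since $\Gamma>0$, the matrix $\mathcal O\delta$ is injective, and \eqref{obs} gives (ii).

(iii) If $C=0$, then $Y$ and $Z=p+\phi Y$ are deterministic and satisfy
$$\frac d{dt}\begin{bmatrix}Y\\Z\end{bmatrix}=H\begin{bmatrix}Y\\Z\end{bmatrix},\qquad H=\begin{bmatrix}A&-S_1\\-D_1&-A^\top\end{bmatrix},\qquad Y(0)=0,\quad Z(T)-G_1Y(T)=\delta.$$
Put $\iota=[\,0\ \ I\,]^\top$, $L=[\,0\ \ B_2^\top]$ and $\Delta(T)=[\,-G_1\ \ I\,]e^{HT}\iota$. Then $\Delta(0)=I$, and $\widetilde\rho(t)=Le^{Ht}\iota\Delta(T)^{-1}\delta$ for small $T$. Put $\Upsilon(T)=\mathcal O\iota\Delta(T)^{-1}\delta$. By \eqref{obs} and the sentence following it, $\Gamma\ge cT^{4n-1}\Upsilon^\top\Upsilon$, and $\Upsilon(T)$ is injective for small $T>0$. Choose an $l\times l$ minor $v\not\equiv0$ of $\Upsilon$. Since $\Upsilon$ is bounded near $0$, its least singular value is at least a constant times $|v|$. Thus $N\le4n-1+2\ord v$.

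By the Cauchy--Binet formula and Jacobi's formula for the minors of an inverse, $v\det\Delta$ is a constant linear combination of the minors of order $n-l$ of $e^{HT}$. These minors are the entries of a matrix exponential on $\bigwedge^{n-l}\R^{2n}$, a space of dimension at most $4^n$. So $v\det\Delta$ is a nonzero solution of a scalar linear equation with constant coefficients and order at most $4^n$. Hence $\ord v<4^n$, and $N\le4n+2\cdot4^n\le4^{n+1}$.
\end{proof}

The next proposition transfers an entry of the follower's Riccati solution to $S_0$. When only the first column of $B_2$ is nonzero, we identify $\widetilde\rho$ with its first row.

\begin{prop}\label{read}
Consider a normalized game with $T_*=\infty$ and two coordinates $\alpha,\beta$ such that $B_2=[\,e_\alpha\ \ 0\,]$ and $\delta=e_\beta$. Assume that rows $\alpha,\beta$ of $A$ and of $C$ vanish. Assume also that, with these two coordinates listed first,
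$$S_1=\begin{bmatrix}0&0\\0&1\end{bmatrix}\oplus *,\qquad\phi=\begin{bmatrix}*&\eta\\\eta&\theta\end{bmatrix}\oplus *,\qquad\theta\ge0,\quad\eta(0)=0.$$
Suppose that $f=\eta'+\theta\eta\not\equiv0$. Then, for every $T>0$,
$$0<S_0(T)\le T^5\max_{[0,T]}f^2.$$
If $f(\tau)\sim c\tau^\nu$ as $\tau\to0$, then the exponent is $2\nu+5$, and
\begin{equation}\label{asym}
S_0(T)\sim c^2T^{2\nu+5}\int_0^1\Big(\int_s^1(1-r)^\nu r\,dr\Big)^2ds\qquad(T\downarrow0).
\end{equation}
\end{prop}

\begin{proof}
By \eqref{adj}, $p$ stays in the span of $e_\alpha,e_\beta$, and
$$p_\alpha'=-\eta p_\beta,\qquad p_\beta'=-\theta p_\beta,\qquad Y_\alpha=0,\qquad\dot Y_\beta=-\theta Y_\beta-p_\beta.$$
Since $\theta\ge0$, we have $0<p_\beta\le1$, and $-t\le Y_\beta(t)<0$ for $t>0$. Also $Y_\beta(t)=-t(1+O(T))$ uniformly on $[0,T]$ as $T\downarrow0$. The function $\widetilde\rho=p_\alpha+\eta Y_\beta$ vanishes at $t=T$, and its derivative in $t$ is
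$$\eta p_\beta-\eta'Y_\beta-\eta(\theta Y_\beta+p_\beta)=-fY_\beta.$$
Hence $\widetilde\rho(t)=\int_t^Tf(T-r)Y_\beta(r)\,dr$. This is not identically zero, because $f$ is analytic and nonzero. All the claims now follow from $S_0=\int_0^T\widetilde\rho^{\,2}dt$.
\end{proof}

\begin{thm}\label{lower}
For every odd prime $q$ there is a normalized game, with the state dimension $n_q$ of \eqref{dim} and the single constraint $\E X^*_\beta(T)\le-1$, that has the following properties.
\begin{itemize}
\item[(i)] All coefficient matrices have entries in $\{0,\pm1\}$ and norm at most $2$. All weights are positive semidefinite.
\item[(ii)] For every $T>0$, {\rm(H1)--(H4)} hold and $S_0(T)>0$.
\item[(iii)] With $M=q(q-1)/2$, one has $S_0(T)\le(7T)^{2^M}$ for $0<T<1/7$.
\end{itemize}
In particular, the exponent is at least $2^M$. At $T=1/14$, the multiplier and the leader's optimal cost are at least $2^{2^M}$.
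\end{thm}

\begin{proof}
Take the ring $\mathcal R_q$, with $B_2=[\,e_\alpha\ \ 0\,]$ and $\delta=e_\beta$. Every $K_0$ and $K_1$ in the ring has norm at most $1$. Hence $\|C\|^2\le2$. Also $\|A\|,\|B_1\|,\|B_2\|\le1$ and $\|D_1\|=2$. Property (i) follows by inspection.

The hypotheses of Proposition \ref{read} hold. Indeed, the layer containing $\alpha,\beta$ has $\mathsf A=0$, the last two rows of the next matrix $\mathsf C$ vanish, and $\phi\ge0$ has the form \eqref{out} on this layer. Here $f=2\I^4x_{h,h}$. By Theorem \ref{order}, $\nu=\ord f$ is finite and at least $2^{M-1}$. Proposition \ref{read} and Remarks \ref{rem:H} and \ref{value} give (ii).

On the complex ball $\|\phi\|\le1$, the right side of \eqref{ric} has norm at most $2+2+2+1=7$. Since $\phi(0)=0$, the solution is holomorphic with $\|\phi\|\le1$ in the disc $|\tau|<1/7$. By Lemma \ref{switch}, $f$ is an entry of the output of the second layer of Step 1, and so an entry of $\phi$. The Schwarz lemma gives $|f(\tau)|\le(7|\tau|)^\nu$ in this disc. Therefore $S_0(T)\le T^5(7T)^{2\nu}\le(7T)^{2^M}$.
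\end{proof}

We can now answer Problem \ref{prob}, up to logarithmic factors in $\log N(n)$.

\begin{thm}\label{main}
There are constants $c,c'>0$ such that, for all large $n$,
$$2^{\,cn^2/\log^2n}\le N(n)\le2^{\,c'n^2\log n}.$$
In particular, $N(n)=2^{n^{2+o(1)}}$.
\end{thm}

\begin{proof}
The upper bound is Theorem \ref{upper}(i). By Bertrand's postulate, for large $n$ there is an odd prime $q$ between $n/(100\log_2n)$ and $n/(50\log_2n)$. Then $n_q\le45q\lceil\log_2q\rceil\le n$. Add $n-n_q$ coordinates with zero coefficients to the game of Theorem \ref{lower}. This does not change $S_0$, and $q(q-1)/2\ge cn^2/\log^2n$.
\end{proof}

\begin{remark}
Suppose that one tests whether $\det\Gamma\equiv0$ by computing its Taylor coefficients at $T=0$ from \eqref{lyap}. The proof of Theorem \ref{upper} shows that $2^{O(n^2\log n)}$ coefficients suffice, so the question is decidable for rational data. Theorem \ref{lower} shows that $2^{cn^2/\log^2n}$ coefficients may be needed, even for one constraint.
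\end{remark}

Finally, we consider the verification of the hypotheses on a given horizon.

\begin{thm}\label{hard}
Consider normalized games with rational data written in binary, for which {\rm(H1)--(H3)} are guaranteed to hold on every horizon. The weight $G_1$ may be indefinite.
\begin{itemize}
\item[(i)] For $T=2\pi$ and one inequality constraint, deciding whether $S_0>0$ is NP-hard, and so is deciding {\rm(H4)}.
\item[(ii)] For a rational $T\le7$ given in the input and two inequality constraints, deciding {\rm(H4)} is both NP-hard and coNP-hard.
\end{itemize}
\end{thm}

\begin{proof}
Given positive integers $\omega_1,\dots,\omega_k$, let $\mathcal N$ be the number of $\varepsilon\in\{\pm1\}^k$ with $\sum\varepsilon_j\omega_j=0$. Deciding whether $\mathcal N>0$ is the NP-complete problem {\sc Partition} \cite{GJ}. Put
$$f_0=1,\qquad f_j(\tau)=f_{j-1}(\tau)\cos\omega_j\tau,\qquad\sigma(T)=\int_0^Tf_k\,d\tau.$$
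Expanding the cosines into exponentials gives $\sigma(2\pi)=2\pi2^{-k}\mathcal N$.

Let $v(\tau)$ be the vector of the $m=(k+1)^2$ derivatives $f_j^{(r)}$ with $0\le j\le k$ and $0\le r\le2(k-j)$. For $j\ge1$,
$$\big(f_j^{(r)}\big)''=\sum_{i=0}^{r+2}\binom{r+2}i(\cos\omega_j\tau)^{(r+2-i)}f_{j-1}^{(i)},$$
and every $f_{j-1}^{(i)}$ on the right is a component of $v$. Hence $v''=F(\tau)v$, where the entries of $F$ are trigonometric polynomials and the rows with $j=0$ are zero. Let $g$ be the coordinate vector with $g^\top v=f_k$. Since $f_k$ does not occur on any right side, $Fg=0$. The matrix $F$ and the integer vectors $v(0),v'(0)$ can be computed in polynomial time by the Leibniz rule.

Take states $(x_0,y,z)\in\R\times\R^m\times\R^m$ with
$$dx_0=(u_2)_1\,dt,\qquad dy=u_1\,dt,\qquad dz=y\,dt.$$
Let $A_0$ and $B_0$ be the drift matrix and the follower's input matrix of this system, and put
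$$P(\tau)=\begin{bmatrix}-\tau&g^\top&0\\g&0&-F^\top\\0&-F&0\end{bmatrix}.$$
The products $PA_0$ and $PB_0$ do not involve the first column of $P$. So the entries of the matrix $Q$ in Lemma \ref{prescribe} are trigonometric polynomials, of polynomial size. That lemma yields a normalized game with $T_*=\infty$ and $\phi=P\oplus *$. By Remark \ref{rem:H}, (H1)--(H3) hold on every horizon.

Let $\delta=(\delta_0,v(0),v'(0),0)$ with $\delta_0\in\mathbb Q$. On the coordinates $(x_0,y,z)$, system \eqref{adj} gives
$$p_0'=-g^\top p_y,\qquad p_y'=p_z,\qquad p_z'=Fp_y,\qquad Y_0=0,\qquad\dot Y_y=F^\top Y_z-p_y.$$
Thus $p_y=v$. Since $Fg=0$, we have $g^\top\dot Y_y=-f_k(T-t)$. It follows that
$$\widetilde\rho(t)=p_0(T-t)+g^\top Y_y(t)=\delta_0-\int_0^{T-t}f_k-\int_{T-t}^Tf_k=\delta_0-\sigma(T).$$

(i) Take $\delta_0=0$, $T=2\pi$ and the constraint $\rho\le-1$. Then $S_0=2\pi\sigma(2\pi)^2$, which is positive exactly when $\mathcal N>0$. By Remark \ref{value}, this is also equivalent to (H4).

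(ii) Compute a rational $T$ with $|T-2\pi|\le2^{-k}$. Put $\delta_0=3\cdot2^{-k}$ and $\kappa=\delta_0-\sigma(T)$. Since $|f_k|\le1$, we have $\kappa>0$ if $\mathcal N=0$, and $\kappa<0$ if $\mathcal N>0$. Choose a sign and impose
$$\E x_0(T)\le-1,\qquad\pm\E\langle\delta,X^*(T)\rangle\le-1.$$
In terms of the arbitrary real number $\mu=\E\int_0^T(u_2)_1\,dt$, these constraints read $\mu\le-1$ and $\pm\kappa\mu\le-1$. So (H4) holds if and only if $\pm\kappa>0$. The two signs give the two reductions.
\end{proof}

\section{Examples}

The constants in Theorem \ref{main} are poor, and its lower bound exceeds $4^{n+1}$ only for very large $n$. The two normalized games below show that the single-controller bound $2n-1$ fails in much smaller dimensions.

\begin{example}
Let
$$dx_1=u_2\,dt,\qquad dx_2=u_1\,dt,\qquad dx_3=(x_1-x_2)\,dB(t),\qquad J_1=\E\int_0^T(x_3^2+u_1^2)\,dt,$$
with the constraint $\E x_2(T)\le-1$. The leader can move $x_2$ only by creating a risk that the follower wants to hedge. The solution of \eqref{ric} is block diagonal with $\phi_{33}=\tau$. Proposition \ref{read} applies with $(\alpha,\beta)=(1,2)$ and $f=-\tau$. By \eqref{asym},
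$$S_0(T)\sim\frac{T^7}{36}\int_0^1(1-3s^2+2s^3)^2ds=\frac{13}{1260}\,T^7.$$
The exponent is $7$, whereas $2n-1=5$.
\end{example}

\begin{example}
Start a ring with a layer of size $2$ that has $\mathsf C=0$ and $\mathsf D=\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$. The off-diagonal entry of its output has order $\nu_0=1$. Then repeat Steps 2 and 4 of Section 3 a total of $k\ge1$ times, with $1\times1$ blocks and $R=1$. No shears are needed, and each round uses $16$ coordinates.

Suppose that the off-diagonal entry entering a round has order $\nu_j$. Then $V^{12}$, $V^{13}$ and $V^{23}$ have orders $\nu_j+4$, $\nu_j+6$ and $2\nu_j+11$. Hence $\nu_{j+1}=2\nu_j+12$, and so $\nu_j=13\cdot2^j-12$.

Give the very last layer $\mathsf S=\diag(0,1)$, and use its two coordinates as $\alpha,\beta$. Proposition \ref{read} applies with $f$ equal to the last $V^{23}$, which has order $13(2^k-1)$. Thus
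$$n=16k+2,\qquad N=26\cdot2^k-21.$$
For $k=10$ there are $162$ states, and the leader's cost of enforcing $\E X^*_\beta(T)\le-1$ grows like $T^{-26603}$. For a single controller in this dimension, the cost grows at most like $T^{-323}$.
\end{example}

\section{Conclusions}

We have studied the dual matrix of \cite{Gou} for constant coefficients, positive definite control weights and constraints on the expected terminal state. Its worst order of degeneracy on short horizons is $2^{n^{2+o(1)}}$. Conditions (H1)--(H4) allow multipliers of size at least $2^{2^{cn^2/\log^2n}}$ on a fixed horizon, even with entries in $\{0,\pm1\}$ and positive semidefinite weights. When the follower's terminal weight may be indefinite, neither the Slater condition nor the condition $S_0>0$ admits a general polynomial-time test, unless $\mathrm P=\mathrm{NP}$.

Several questions remain. The bounds on $\log N(n)$ differ by a factor of order $\log^3n$. We do not know whether the bound $4^{n+1}$ for games without noise can be replaced by a polynomial. The proof of Theorem \ref{hard} uses large binary coefficients and an indefinite $G_1$, and part (i) uses an irrational horizon. We do not know whether these features are necessary.

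\end{document}
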